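\documentclass{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{hyp}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\err}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The optimal number of resampled particles for Adaptive Multilevel Splitting in an idealized case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive Multilevel Splitting estimates a small probability $p$ by repeatedly replacing the $k$ lowest of $n$ particles. For exact resampling, Br\'ehier, Leli\`evre and Rousset expanded its cost as $n\to\infty$, with $k$ and $p$ fixed, and concluded that $k=1$ is optimal. We prove formulas for the variance and the cost which are uniform in $n$, $k$ and $p$, and which correct that expansion. We then optimize over all $k<n$. The estimator always increases with $k$ in the convex order. Nevertheless, for each fixed $p$, the choice $k=1$ fails to minimize the cost once $n$ is large. As $p\to0$ the transition is sharp: $k=1$ is the only minimizer below $n\sim\lambda_*|\log p|^3$ and is not a minimizer above, for an explicit constant $\lambda_*\approx7.05$.
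\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Consider a positive random variable $X$ and a threshold $a>0$. The quantity to be estimated, and its logarithmic scale, are
$$p=\PP(X>a)\in(0,1),\qquad t=-\log p.$$
Counting exceedances in an independent sample takes $(1-p)/(\tau^2p)$ draws to reach a relative standard deviation $\tau$. The Adaptive Multilevel Splitting (AMS) algorithm of C\'erou and Guyader~\cite{CG07} reduces the factor $1/p$ to about $t^2$. It maintains $n$ particles. Each iteration discards the $k$ lowest ones and draws $k$ new ones above the highest discarded value. After $J^{n,k}$ iterations it returns an estimator $\hat p^{n,k}$. We work throughout in the idealized setting of~\cite{BLR}.

\begin{hyp}\label{hyp}
The distribution function of $X$ is continuous, and independent exact samples of $\mathcal L(X|X>z)$ are available for every $z\in[0,a)$.
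\end{hyp}

If independent runs are averaged, the number of draws needed for the accuracy $\tau$ is $\C^{n,k}/\tau^2$, where
\begin{equation}\label{eq:cost}
\C^{n,k}=\frac{\Var(\hat p^{n,k})}{p^2}\left(n+k\,\E[J^{n,k}]\right).
\end{equation}
Br\'ehier, Leli\`evre and Rousset~\cite{BLR} proved that $\hat p^{n,k}$ is unbiased. Their Theorem~5.4 expands $\C^{n,k}$ up to $o(1/n)$ for fixed $k$ and $p$, and they deduce that $k=1$ is the best choice in that regime. As they point out, the remainder is not uniform in $k$ and $p$. The expansion therefore does not identify the best $k\in\{1,\dots,n-1\}$, and it does not apply when $p\to0$.

We address both points. Our first result, Theorem~\ref{th:uniform}, describes the two factors of~\eqref{eq:cost} with non-asymptotic remainders, for all $p$ and all $k/n$ bounded away from $1$. For fixed $k$ and $p$ it gives
\begin{equation}\label{eq:intro1}
\boxed{\C^{n,k}-\C^{n,1}=\frac{k-1}{12n^2}\Big(3t^2(1+t)+(k+1)(t^2+t-1)\Big)+O(n^{-3}).}
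\end{equation}
So $k$ does not affect the term of order $1/n$. The term $(k-1)t/n$ in~\cite[Theorem 5.4]{BLR} comes from a sign error, see Remark~\ref{rem:error}.

When $k$ reaches the order $\sqrt{nt}$, a term that is exponentially small in~\eqref{eq:intro1} becomes visible. It oscillates with the position of $a$ between two consecutive levels, and it can be negative. As a consequence, for every fixed $p$ the optimal $k$ is of order $n$ when $n\to\infty$ (Theorem~\ref{th:fixedp}). Our main result, Theorem~\ref{th:threshold}, locates the change of behavior for rare events. There is an explicit constant $\lambda_*$ such that, if $p\to0$ and $n/t^3\to\lambda\in[0,\infty]$, then eventually
\begin{equation}\label{eq:intro2}
\boxed{\begin{aligned}
&k=1\text{ is the only minimizer of }k\mapsto\C^{n,k}&&\text{if }\lambda<\lambda_*,\\
&k=1\text{ is not a minimizer}&&\text{if }\lambda>\lambda_*.
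\end{aligned}}
\end{equation}
We also determine the gain and the scale of the optimal $k$. Two practical conclusions follow as $p\to0$ (Corollary~\ref{cor:joint}).
\begin{enumerate}
\item[(i)] The infimum of $\C^{n,k}$ over both parameters is $t^2+t-\frac34+o(1)$, against $t^2+t$ for $k=1$. The relative loss from using $k=1$ is thus small.
\item[(ii)] If sorting is charged as in~\cite{BLR} and $n$ is optimized too, the optimal choice is exactly $k=1$, with $n\sim\frac12t\log t$.
\end{enumerate}
Finally, the accuracy of a single run behaves much more simply than the cost. For all $n$ and $p$, and all convex $\varphi$ (Theorem~\ref{th:convex}),
\begin{equation}\label{eq:intro3}
\boxed{\E[\varphi(\hat p^{n,1})]\le\E[\varphi(\hat p^{n,2})]\le\dots\le\E[\varphi(\hat p^{n,n-1})].}
\end{equation}

We now compare these statements with earlier work. For $k=1$, Guyader, Hengartner and Matzner-L{\o}ber~\cite{GHM} found the exact law of the estimator by means of a Poisson process; see also~\cite{Walter}. For fixed $k$, a central limit theorem~\cite{BGT} and a large deviations principle~\cite{B15} are known, with limits that do not depend on $k$. The regime where $p$ is fixed and $k/n\to\alpha\in(0,1)$ is treated in~\cite{CG07,CDFG,CG16,CGR}. Besides~\cite{BLR}, the closest work is that of C\'erou, Guyader and Rousset~\cite[Section 2.2]{CGR}. They give the limiting variance and the limiting number of draws in that regime, and they note that the former is monotone in $\alpha$ while the latter is smaller than for $k=1$. Theorem~\ref{th:fixedp} optimizes the product of these two limits, and~\eqref{eq:intro3} is a finite-sample form of their monotonicity. Cost optimization for splitting with fixed levels is studied in~\cite{Lagnoux}. To our knowledge, the uniform formulas and the statements \eqref{eq:intro1}--\eqref{eq:intro3} are new. We make no claim outside Assumption~\ref{hyp}; for unbiasedness and fluctuations in more general settings, see~\cite{BGGLR,CG16,CDGR}.

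The proofs treat the level as a time variable, as in~\cite{CDGR,CGR}. They view one iteration as $k$ successive removals, a device also used in nested sampling~\cite{FHS,YKH}. The two characteristic equations that we study already occur in~\cite[Section 6]{BLR}, and partial fractions are a classical tool of renewal theory~\cite{Cox}. The new ingredients are bounds on all the characteristic roots that are uniform in $k$, a closed form for the coefficients of the variance, and lower bounds on the cost that hold up to $k=n-1$.

Section~\ref{sec:algo} defines the algorithm and the associated Markov chain. Section~\ref{sec:convex} establishes~\eqref{eq:intro3}. The results on the cost are collected in Section~\ref{sec:results}, and they are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\section{The algorithm and its reduction to a Markov chain}\label{sec:algo}

\subsection{Description of the algorithm}

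The parameters are two integers $1\le k<n$.

\begin{algo}
{\bf Initialization:} draw $n$ independent copies of $X$.

{\bf Iterations:} let $Z$ be the $k$-th smallest particle. If $Z\ge a$, stop. Otherwise, replace the $k$ smallest particles by independent draws from $\mathcal L(X|X>z)$ at $z=Z$, and repeat.

{\bf Output:} if $J^{n,k}$ replacement steps were made and $N$ of the final particles are at least $a$, return
$$\hat p^{n,k}=\frac Nn\left(1-\frac kn\right)^{J^{n,k}}.$$
\end{algo}

\subsection{Reduction to a cyclic chain}

We use the following fact from \cite[Corollary 3.4 and Section 6.1]{BLR}. Under Assumption~\ref{hyp}, the laws of $\hat p^{n,k}$ and $J^{n,k}$ are those obtained when $X$ is exponential with mean $1$ and $a=t$. From now on we consider this case. Set
$$n_-=n-k+1,\qquad I=\{n_-,\dots,n\},\qquad m'=\begin{cases}m-1&\text{if }n_-<m\le n,\\ n&\text{if }m=n_-.\end{cases}$$

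Let the algorithm run forever. For $s\ge0$, let $N_s$ be the number of particles above $s$ once all the replacements at levels $Z\le s$ have been made. By lack of memory, given the history up to level $s$, these particles exceed $s$ by independent standard exponential variables. Hence $(N_s)$ is a Markov chain on $I$. It starts from $n$ and jumps from $m$ to $m'$ at rate $m$. When $k=1$, the jumps from $n$ to $n$ are counted. Define
$$Y_s=\prod_{\text{jump times }u\le s}\left(1-\frac1{N_{u-}}\right).$$
A complete cycle multiplies $Y$ by $1-k/n$, and a descent from $n$ to $m$ multiplies it by $m/n$. Thus $\hat p^{n,k}=Y_t$. The number of jumps before $t$ is $kJ^{n,k}+n-N_t$, and its mean is $\int_0^t\E[N_s]ds$. Therefore
\begin{equation}\label{eq:W}
W:=n+k\,\E[J^{n,k}]=\E[N_t]+\int_0^t\E[N_s]\,ds.
\end{equation}
We write $\E_m$ for the expectation when the chain starts from $m$.

\section{The estimator $\hat p^{n,k}$ increases with $k$ in the convex order}\label{sec:convex}

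The pair $(N,Y)$ also makes sense for $k=n$. Then $Y_t$ is the direct Monte Carlo estimator with $n$ samples, which we denote by $\hat p^{n,n}$.

\begin{theo}\label{th:convex}
For every $p\in(0,1)$, every $1\le k<n$ and every convex $\varphi:[0,1]\to\mathbb R$,
$$\E[\varphi(\hat p^{n,k})]\le\E[\varphi(\hat p^{n,k+1})].$$
The inequality is strict if $\varphi$ is strictly convex. In particular, the variance is strictly increasing in $k$.
\end{theo}

Taking $\varphi(x)=\pm x$ gives back the identity $\E[\hat p^{n,k}]=p$ of \cite[Theorem 4.1]{BLR}.

\medskip\noindent{\bf Proof of Theorem~\ref{th:convex}:}
Consider first the chain with parameter $k+1$, whose lowest state is $b=n-k$. For $x\in[0,1]$, set $G_m(s,x)=\E_m[\varphi(xY_s)]$. The backward and forward equations give
\begin{align}
\partial_sG_m(s,x)&=m\left[G_{m'}\big(s,x(1-\tfrac1m)\big)-G_m(s,x)\right],\label{eq:back}\\
\partial_sG_n(s,x)&=\E_n\left[N_s\Big(\varphi\big(xY_s(1-\tfrac1{N_s})\big)-\varphi(xY_s)\Big)\right].\notag
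\end{align}
By convexity, $m\mapsto m[\varphi(y(1-1/m))-\varphi(y)]$ is non-increasing. Since $N_s\ge b$,
\begin{equation}\label{eq:forw}
\partial_sG_n(s,x)\le b\left[G_n\big(s,x(1-\tfrac1b)\big)-G_n(s,x)\right].
\end{equation}
Subtract this from~\eqref{eq:back} at $m=b$, where $b'=n$. The function $d=G_b-G_n$ satisfies $\partial_sd\ge-bd$ and $d(0,\cdot)=0$. Hence $d\ge0$.

Now let $(N,Y)$ have parameter $k$, and keep the same functions $G_m$. The only transition that differs is the one out of $b+1$, which now leads to $n$ instead of $b$. By~\eqref{eq:back},
\begin{equation}\label{eq:interp}
\frac{d}{ds}\E\left[G_{N_s}(t-s,Y_s)\right]=-(b+1)\,\E\left[\mathbf 1_{N_s=b+1}\,d\big(t-s,\tfrac b{b+1}Y_s\big)\right]\le0.
\end{equation}
The expectation on the left equals $\E[\varphi(\hat p^{n,k+1})]$ at $s=0$ and $\E[\varphi(\hat p^{n,k})]$ at $s=t$. This proves the inequality.

If $\varphi$ is strictly convex, \eqref{eq:forw} is strict for $x>0$, because with positive probability there is no jump before $s$. Then $d(s,x)>0$ for $s,x>0$, and~\eqref{eq:interp} is strict for $0<s<t$.\qed

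\section{Variance, cost and optimal parameters: results}\label{sec:results}

\subsection{Notation}

With $W$ defined by~\eqref{eq:W}, we set
$$V=\frac{\E[(\hat p^{n,k})^2]}{p^2},\qquad L=\log V,\qquad K=WL,\qquad g(x)=\frac{e^x-1}{x}.$$
The function $g$ is increasing, and
\begin{equation}\label{eq:CKg}
\C^{n,k}=W(V-1)=K\,g(L),\qquad \C^{n,1}=(t^2+t)\,g(t/n).
\end{equation}
The second identity holds because $J^{n,1}$ is Poisson with mean $nt$, so that $W=n(1+t)$ and $L=t/n$.

All sums and products over $m$ range over $I$. Define
$$q=\frac kn,\quad\bar n=n-\frac{k-1}2,\quad\delta=\frac{k^2-1}{12n^2},\quad h=\sum_m\frac1m,\quad\sigma^2=\sum_m\frac1{m^2},\quad\kappa=\frac{k\sigma^2}{h^2},\quad\rho=\sqrt{\frac{t\sigma^2}{h^3}}.$$
Thus $h$ and $\sigma^2$ are the mean and the variance of the length of a cycle. Let $\gamma$ be the unique positive solution of
\begin{equation}\label{eq:gamma}
\prod_m(m-2+\gamma)=\prod_mb_m,\qquad b_m=m-2+\frac1m=\frac{(m-1)^2}m.
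\end{equation}
Comparing the factors shows that $1/n\le\gamma\le1/n_-$. We define $\tilde h$, $\tilde\sigma$ and $\tilde\rho$ like $h$, $\sigma$ and $\rho$, with $m-2+\gamma$ in place of $m$ in the summands, and we set
$$\eta=\frac{k}{n(n-k)\,\gamma(1-\gamma)\,\tilde h}.$$

The oscillations are described by two functions of period $1$ in $x$. With $\mathcal N$ a standard Gaussian variable and $\{\cdot\}$ the fractional part,
$$\Psi(x,\rho)=\E\left[\tfrac12-\{x+\rho\mathcal N\}\right]=\sum_{l\ne0}\frac{e^{2\pi ilx-2\pi^2l^2\rho^2}}{2\pi il},\qquad
\Phi(x,\rho,h)=\sum_{l\ne0}\frac{h\,e^{2\pi ilx-2\pi^2l^2\rho^2}}{2\pi l(2\pi l+ih)}.$$
The function $\Psi$ is odd in $x$, and $|\Psi|\le\frac12$. Moreover, $\Psi=O(e^{-2\pi^2\rho^2})$ and $\Phi=O(he^{-2\pi^2\rho^2})$. The letter $c$ denotes a positive constant whose value may change from line to line.

\subsection{Uniform expansions of the variance and of the cost}

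\begin{theo}\label{th:uniform}
Let $\varepsilon\in(0,1)$. For all $p\in(0,1)$ and all $n,k\ge1$ with $n-k\ge\max(2,\varepsilon n)$,
\begin{align}
W&=\frac{kt}h+\bar n+\frac{\kappa-1}2+k\Big(\Psi(t/h,\rho)+O(\err)\Big),\label{eq:Wunif}\\
e^{-\gamma t}\,V&=\eta+\frac k{n(n-k)}\Big(\Phi(t/\tilde h,\tilde\rho,\tilde h)+O(q\err)\Big),\label{eq:Vunif}
\end{align}
where $\err=(nt)^{-1/2}\exp(-c\,nt/k^2)$. The constant $c$ and the implied constants depend only on $\varepsilon$.
\end{theo}

Expanding in $q$ gives a more readable form of the two factors of $\C^{n,k}=Kg(L)$.

\begin{theo}\label{th:K}
For $2\le k\le n/2$ and $nt\ge1$, with absolute constants,
\begin{align}
K&=t^2+t+\delta\,(t^2+t-1)+qt\,\Psi(t/h,\rho)+O\Big((1+t)^2q^3+(1+t)q^2e^{-c\,nt/k^2}\Big),\label{eq:K}\\
L&=\frac t{\bar n}+O\Big(\frac{(1+t)q^2}n\Big).\label{eq:L}
\end{align}
\end{theo}

\begin{cor}\label{cor:fixedk}
For fixed $k$ and $p$, as $n\to\infty$, the expansion~\eqref{eq:intro1} holds, and
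\begin{gather*}
\frac{\Var(\hat p^{n,k})}{p^2}=\frac tn+\frac{t^2+(k-1)t}{2n^2}+O(n^{-3}),\qquad
\E[J^{n,k}]+1=\frac{\bar nt}k+\frac{k+1}{2k}+O(n^{-1}),\\
\C^{n,k}=t^2+t+\frac{t^2+t^3}{2n}+O(n^{-2}).
\end{gather*}
\end{cor}

\begin{rem}\label{rem:error}
These formulas differ from Propositions 5.2 and 5.3 and Theorem 5.4 of~\cite{BLR} (we refer to the arXiv version). There, the variance contains $(k-1)t^2$ instead of $t^2$, the constant $\frac{k+1}{2k}$ is replaced by $\frac{3k-1}{2k}$, and the cost contains the additional term $(k-1)t/n$.

The first point can be checked on the exact value $e^{t/n}-1$ for $k=1$. As for the second, the constant $\frac{3k-1}{2k}$ would give $W=n(1+t)+\frac12(k-1)(1-t)+o(1)$. For $t<1$ and $k\ge2$, this contradicts the bound $W\le n(1+t)$ given by~\eqref{eq:W}. In the notation of~\cite[Section 6.5]{BLR}, the limit $1+Q'(0)/(kQ(0))$ should read $1-Q'(0)/(kQ(0))$, and this accounts for the additional term in the cost.

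By~\eqref{eq:intro1}, it remains true that $k=1$ eventually beats each fixed $k\ge2$, provided that $t\ge(\sqrt5-1)/2$.
\end{rem}

\subsection{The optimal number of resampled particles}

From now on, minimizers are taken over the whole range $1\le k\le n-1$. We begin with a fixed probability. For an integer $R\ge1$, let
$$D_R=R\big(e^{t/R}-1\big)\Big(1+(R-1)\big(1-e^{-t/R}\big)\Big).$$

\begin{theo}\label{th:fixedp}
For every fixed $p\in(0,1)$,
$$\lim_{n\to\infty}\min_k\C^{n,k}=\min_{R\ge1}D_R<t^2+t=\lim_{n\to\infty}\C^{n,1}.$$
Every sequence of minimizers satisfies $\liminf k/n>0$.
\end{theo}

To describe the rare event limit, set $A(\rho)=\max_x\Psi(x,\rho)=-\min_x\Psi(x,\rho)$ for $\rho>0$, and $A(0)=\frac12$. This function is positive and continuous on $[0,\infty)$. Continuity at $0$ holds because $\Psi(x,\rho)\to\frac12-x$ for $0<x<1$. Define
\begin{equation}\label{eq:Gamma}
\lambda_*=\Big(12\max_{\rho>0}\rho A(\rho)\Big)^{-2},\qquad
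\Gamma(\lambda)=\sup_{s>0}\left[s\,A\Big(\frac1{s\sqrt\lambda}\Big)-\frac{s^2}{12}\right]\quad(0<\lambda\le\infty),
\end{equation}
and $\Gamma(0)=0$. The substitution $\rho=1/(s\sqrt\lambda)$ shows that $\Gamma(\lambda)>0$ exactly when $\lambda>\lambda_*$. Also, $0\le\Gamma\le\Gamma(\infty)=\frac34$. Numerically $\lambda_*\approx7.05$; this value is not used in the proofs.

\begin{theo}\label{th:threshold}
Consider any sequence of pairs $(n,p)$ with $n\ge2$, $p\to0$ and $n/t^3\to\lambda\in[0,\infty]$. Then
$$\C^{n,1}-\min_k\C^{n,k}\longrightarrow\Gamma(\lambda).$$
\begin{enumerate}
\item[(i)] If $\lambda<\lambda_*$, then eventually $\C^{n,k}>\C^{n,1}$ for every $k\in\{2,\dots,n-1\}$.
\item[(ii)] If $\lambda>\lambda_*$, then eventually $k=1$ is not a minimizer. For any sequence of minimizers, $kt/n$ is bounded and its limit points attain the supremum in~\eqref{eq:Gamma}. In particular, $k\sim3n/t$ if $\lambda=\infty$.
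\end{enumerate}
\end{theo}

In~\cite{BLR}, each draw is charged $c_0$ for sampling and $c_1\log n$ for sorting. This factor does not affect the choice of $k$ for a given $n$, but it matters when $n$ is optimized as well.

\begin{cor}\label{cor:joint}
As $p\to0$, $\inf_{n,k}\C^{n,k}=t^2+t-\frac34+o(1)$. For fixed $c_0,c_1>0$ and $p$ small enough, every minimizer $(n,k)$ of $(c_0+c_1\log n)\C^{n,k}$ has $k=1$, and these minimizers satisfy $n\sim\frac12t\log t$.
\end{cor}

\section{Proof of the uniform expansions}\label{sec:proof1}

We first represent $V$ with two auxiliary chains. We then locate the characteristic roots, write $W$ and $V$ as sums over these roots, and expand the result in $q$.

\subsection{Two representations of the second moment}

Let $N^b$ and $\tilde N$ be the chains on $I$ that start from $n$ and jump from $m$ to $m'$ at rates $b_m$ and $m-2+\gamma$, respectively. Define $f:I\to(0,\infty)$ by
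\begin{equation}\label{eq:f}
f(n)=1,\qquad\frac{f(m')}{f(m)}=\frac{m-2+\gamma}{b_m}=1+\zeta_m,\qquad\zeta_m=\frac{m\gamma-1}{(m-1)^2}=\frac{\gamma-1/m}{m\,(1-1/m)^2}.
\end{equation}
This definition is consistent around the cycle, since~\eqref{eq:gamma} says that $\sum_m\log(1+\zeta_m)=0$.

\begin{propo}\label{prop:FK}
For all $1\le k<n$,
\begin{equation}\label{eq:FK}
V=\E\left[\exp\int_0^t\frac{ds}{N^b_s}\right]=e^{\gamma t}\,\E\left[\frac1{f(\tilde N_t)}\right].
\end{equation}
In particular, $L$ increases with $t$, and $t/n\le L\le t/n_-$.
\end{propo}

\noindent{\bf Proof:}
Let $v_m(t)=e^{2t}\E_m[Y_t^2]$, so that $V=v_n(t)$ and $v_m(0)=1$. The backward equation is
$$\dot v_m=(2-m)v_m+b_mv_{m'}=b_m(v_{m'}-v_m)+\frac{v_m}m.$$
The Feynman--Kac formula gives the first expression. By~\eqref{eq:f}, the functions $u_m=e^{-\gamma t}v_m/f(m)$ satisfy $\dot u_m=(m-2+\gamma)(u_{m'}-u_m)$, which gives the second one.\qed

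\subsection{The characteristic roots}\label{sec:roots}

In this subsection and the next one, $n-k\ge\max(2,\varepsilon n)$ and constants depend only on $\varepsilon$. Let $r_1<\dots<r_k$ be either the rates $m$ or the rates $m-2+\gamma$, for $m\in I$. In both cases, $r_{j+1}=r_j+1$, $r_1\ge\max(1,\varepsilon n/2)$ and $r_k\le n$. Set
$$P(z)=\prod_j\Big(1-\frac z{r_j}\Big),\qquad H(z)=-\frac{P'(z)}{P(z)}=\sum_j\frac1{r_j-z},\qquad\mu=\sum_j\frac1{r_j},\qquad\nu=\sum_j\frac1{r_j^2}.$$
Set also $\omega_l=2\pi l/\mu$ and $\xi=nt/k^2$. Up to constants,
\begin{equation}\label{eq:orders}
\mu\asymp q,\qquad\nu\asymp q/n,\qquad|\omega_l|/n\asymp|l|/k,\qquad t\omega_l^2/n\asymp l^2t\nu/\mu^3\asymp l^2\xi.
\end{equation}

\begin{lemme}\label{lem:roots}
The equation $P(z)=1$ has $k$ simple roots. They can be indexed as $z_l$, for the integers $-k/2<l\le k/2$, so that $z_0=0$ and, for $l\ne0$,
\begin{gather}
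|z_l-r_1|\ge r_1,\qquad|z_l|\ge\frac{|\omega_l|}\pi,\qquad\Re z_l\ge\frac{\omega_l^2}{2\pi^2n},\label{eq:r1}\\
z_l=-i\omega_l\big(1+O(|l|/k)\big),\qquad\frac\mu{H(z_l)}=1+O(|l|/k),\label{eq:r2}\\
e^{-z_lt}=e^{i\omega_lt-2\pi^2l^2t\nu/\mu^3}+O\Big(\frac{|l|}ke^{-cl^2\xi}\Big).\label{eq:r3}
\end{gather}
\end{lemme}

\noindent{\bf Proof:}
\emph{Step 1: location.} Let $P(z)=1$. Some factor has modulus at most $1$, so $|z-r_j|\le r_j$ for some $j$. Hence
\begin{equation}\label{eq:disc}
|z|^2\le2n\Re z,\qquad|z|\le2n.
\end{equation}
Let $d=\min_j|z-r_j|$. Listing the rates by their distance to the one closest to $z$, we get
$$r_1(r_1+1)\cdots(r_1+k-1)=\prod_j|r_j-z|\le d(d+1)\cdots(d+k-1).$$
Thus $r_1\le|z-r_j|\le3n$ for all $j$.

If $\Re z\notin(r_1,r_k)$, all the numbers $1/(r_j-z)$ lie in one closed quadrant, so $|H(z)|\ge k/(3\sqrt2\,n)$. Otherwise, some rate is within $\frac12$ of $\Re z$. Then $|\Im z|\ge r_1-\frac12\ge r_1/2$, and
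$$|H(z)|\ge|\Im H(z)|=\sum_j\frac{|\Im z|}{|r_j-z|^2}\ge\frac{kr_1}{18n^2}.$$
Since also $|H(z)|\le k/r_1$, we have $|H(z)|\asymp\mu$ at every root. In particular the roots are simple.

\emph{Step 2: indexing.} By Step 1, no root lies in $[r_1,r_k]$. Outside this interval, $P$ is monotone on each real half-line. So the real roots are $z_0=0$ and, if $k$ is even, one root larger than $r_k$, which we call $z_{k/2}$.

Let $F(z)=-\sum_j\log(1-z/r_j)$, with principal logarithms. On the upper half-plane, $0<\Im F<k\pi$ and $\Im F'=\Im H>0$. Integrating $F'$ along segments shows that $F$ is injective there. By symmetry, the non-real roots satisfy $F(z)=-2\pi il$ for distinct integers $l$ with $0<|l|<k/2$. There are as many such integers as non-real roots, and this defines $z_l$.

The inequality $|\arg(1-w)|\le\pi|w|$ gives $2\pi|l|\le\pi\mu|z_l|$, including for $l=k/2$. With Step 1, this proves~\eqref{eq:r1}.

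\emph{Step 3: expansion.} Write $\omega=\omega_l$. We claim that
\begin{equation}\label{eq:zexp}
z_l=-i\omega+\frac{\nu\omega^2}{2\mu}+O\Big(\frac{|\omega|^3}{n^2}\Big),\qquad H(z_l)=\mu+O\Big(\frac{\mu|\omega|}n\Big).
\end{equation}
If $|\omega|\ge r_1/4$, then $|\omega|\asymp n$ and the claim follows from Step 1. Suppose that $|\omega|<r_1/4$. On the circle $|z|=2|\omega|$,
$$|F(z)-\mu z|\le\nu|z|^2\le\frac{\mu|z|^2}{r_1}<\mu|\omega|\le|\mu z+2\pi il|.$$
By Rouch\'e's theorem, $F(z)=-2\pi il$ has a solution inside this circle, and by Step 2 it is $z_l$. In this disc,
$$F(z)=\mu z+\tfrac12\nu z^2+O(\mu|z|^3/n^2),\qquad H(z)=\mu+O(\mu|z|/n).$$
We obtain first $z_l=-i\omega+O(\omega^2/n)$, and then~\eqref{eq:zexp} by substitution.

Now~\eqref{eq:r2} follows from~\eqref{eq:zexp} and $|H(z_l)|\asymp\mu$. Finally, we use $|e^{-u}-e^{-v}|\le|u-v|e^{-\min(\Re u,\Re v)}$. By~\eqref{eq:r1} and~\eqref{eq:zexp}, the error in~\eqref{eq:r3} is
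$$O\Big(\frac{|\omega|}n\cdot\frac{t\omega^2}n\,e^{-ct\omega^2/n}\Big).$$
We conclude with~\eqref{eq:orders}, after decreasing $c$.\qed

\subsection{Exact formulas and proof of Theorem~\ref{th:uniform}}

\begin{propo}\label{prop:exact}
With the roots associated with the rates $m$,
\begin{equation}\label{eq:Wexact}
W=\frac{kt}h+\bar n+\frac{\kappa-1}2-k\sum_{l\ne0}\frac{e^{-z_lt}}{z_lH(z_l)}.
\end{equation}
With the roots associated with the rates $m-2+\gamma$,
\begin{equation}\label{eq:Vexact}
e^{-\gamma t}V=\eta+\frac k{n(n-k)}\sum_{l\ne0}\frac{e^{-z_lt}}{(1-\gamma+z_l)(\gamma-z_l)H(z_l)}.
\end{equation}
\end{propo}

\noindent{\bf Proof:}
The cycles of $N$ have independent lengths, with moment generating function $1/P(z)$. The renewal function $U(t)=1+\E[J^{n,k}]$ thus satisfies
$$\int_0^\infty e^{zt}U(t)\,dt=\frac{P(z)}{z(1-P(z))},\qquad\Re z<0.$$
This rational function vanishes at infinity. Its principal part at $0$ is $\frac1{hz^2}-\frac{h^2+\sigma^2}{2h^2z}$, and its residue at $z_l\ne0$ is $1/(z_lH(z_l))$. Hence
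$$U(t)=\frac th+\frac{h^2+\sigma^2}{2h^2}-\sum_{l\ne0}\frac{e^{-z_lt}}{z_lH(z_l)}.$$
Since $W=n-k+kU(t)$, this gives~\eqref{eq:Wexact}.

For the second moment, let $\Pi_m(y)=\prod_{j=m}^n\frac j{j-y}$, with $\Pi_{n+1}=1$, and let $\theta=1-k/n$. The probability of being at $m$ at time $t$, during the first cycle, has transform $\Pi_m(y)/m$. Summing over the number of completed cycles, we find for $\Re y<0$
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{yt}\,\E[Y_t^2]\,dt=\frac{n^{-2}\sum_mm\,\Pi_m(y)}{1-\theta^2\Pi_{n_-}(y)}.
\end{equation}
After multiplication by $\prod_m(m-y)$, the numerator has degree less than $k$ and the denominator has degree $k$. Put $y=2-\gamma+z$. By~\eqref{eq:gamma}, $\theta^2\Pi_{n_-}(y)=1/P(z)$, where $P$ now refers to the rates $m-2+\gamma$. The denominator of~\eqref{eq:laplace} therefore vanishes at the points $y_l=2-\gamma+z_l$, with derivative $-H(z_l)$. By Step 2 of the previous proof, $y_l\notin\{1,2\}$.

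The relation $(m-y)\Pi_m=m\Pi_{m+1}$ yields two telescoping sums:
\begin{align*}
(1-y)\sum_m\Pi_m&=n-(n-k)\Pi_{n_-},\\
(2-y)\sum_m(m-1)\Pi_m&=n(n-1)-(n-k)(n-k-1)\Pi_{n_-}.
\end{align*}
At $y_l$ we have $\Pi_{n_-}=\theta^{-2}$, and the right-hand sides equal $-\frac{nk}{n-k}$ and $\frac{nk}{n-k}$. So the numerator of~\eqref{eq:laplace} equals
$$\frac k{n(n-k)}\left(\frac1{y_l-1}+\frac1{2-y_l}\right)=\frac k{n(n-k)(y_l-1)(2-y_l)}.$$
Inverting the transform and multiplying by $e^{(2-\gamma)t}$ gives~\eqref{eq:Vexact}, where $\eta$ is the term $l=0$.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:uniform}:}
We will use the bound
\begin{equation}\label{eq:theta}
\frac1k\sum_{l\ge1}e^{-cl^2\xi}\le\frac{e^{-c\xi/2}}k\int_0^\infty e^{-cu^2\xi/2}du=O\big((nt)^{-1/2}e^{-c\xi/2}\big).
\end{equation}
By Lemma~\ref{lem:roots} for the rates $m$,
$$-\frac{e^{-z_lt}}{z_lH(z_l)}=\frac{e^{2\pi ilt/h-2\pi^2l^2\rho^2}}{2\pi il}+O\big(k^{-1}e^{-cl^2\xi}\big).$$
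The terms of the series $\Psi$ that correspond to no root have $|l|\ge k/2$, so they are also $O(k^{-1}e^{-cl^2\xi})$. Then~\eqref{eq:Wunif} follows from~\eqref{eq:Wexact} and~\eqref{eq:theta}.

Now take the rates $m-2+\gamma$. Since $\Re z_l>0$, we have $|1-\gamma+z_l|\ge|z_l|$. The first inequality in~\eqref{eq:r1} reads $2r_1\Re z_l\le|z_l|^2$, so
$$|\gamma-z_l|^2\ge(1-\gamma/r_1)|z_l|^2\ge|z_l|^2/2.$$
Moreover, $\gamma/|z_l|=O(1/n)$ and $|z_l+i\omega_l|/|z_l|=O(|l|/k)$. Consequently,
$$\frac1{(1-\gamma+z_l)(\gamma-z_l)H(z_l)}=\frac{1+O(|l|/k)}{(1-i\omega_l)\,i\omega_l\,\tilde h}=\frac{\tilde h\,\big(1+O(|l|/k)\big)}{2\pi l(2\pi l+i\tilde h)}.$$
By~\eqref{eq:r3}, each term of the sum in~\eqref{eq:Vexact} differs from the corresponding term of $\Phi$ by $O(qk^{-1}e^{-cl^2\xi})$. The remaining terms of $\Phi$ obey the same bound. With~\eqref{eq:theta}, this proves~\eqref{eq:Vunif}.\qed

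\subsection{Expansion in $k/n$}

\begin{lemme}\label{lem:exp}
For $2\le k\le n/2$, with absolute constants, each of $\kappa$, $\bar nh/k$ and $k\gamma/h$ equals $1+\delta+O(q^3)$. Moreover, $\log f=O(q^2/n)$ and $\eta=1-\delta/n+O(q^3/n)$.
\end{lemme}

\noindent{\bf Proof:}
We have $m=n(1+O(q))$ on $I$, and $\sum_m(m-\bar n)^2=kn^2\delta$. The first two expansions then follow from the identities
\begin{equation}\label{eq:kappa}
k\sigma^2-h^2=\frac12\sum_{m,j\in I}\frac{(m-j)^2}{m^2j^2},\qquad\frac{\bar n}m=1-\frac{m-\bar n}{\bar n}+\frac{(m-\bar n)^2}{m\bar n}.
\end{equation}

Next, $\gamma-1/m=O(q/n)$, so $\zeta_m=O(q/n^2)$. Also $1+\zeta_m\ge\frac12$, since $m\ge3$. From $\sum_m\log(1+\zeta_m)=0$ we get $\sum_m\zeta_m=O(q^3/n^3)$. Insert $(1-1/m)^{-2}=(1-1/n)^{-2}+O(q/n)$ in the last expression of~\eqref{eq:f} and sum over $m$. This gives $\gamma h-\sigma^2=O(q^3/n^2)$, and hence $k\gamma/h=\kappa+O(q^3/k)$.

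In particular $\bar n\gamma=1+O(q^2)$, so $\zeta_m=(m-\bar n)/n^3+O(q^2/n^2)$. Summing along the cycle, for $0\le j<k$,
$$\log f(n-j)=\frac{j(k-j)}{2n^3}+O(q^3/n)=O(q^2/n).$$
Letting $t\to\infty$ in~\eqref{eq:FK} and~\eqref{eq:Vexact} shows that $\eta$ is the mean of $1/f$ under the invariant law of $\tilde N$. The weights of this law are proportional to $1/(m-2+\gamma)$, so they equal $(1+O(q))/k$. The last claim follows from $\frac1k\sum_{j=0}^{k-1}\frac{j(k-j)}2=\frac{k^2-1}{12}$.\qed

\medskip\noindent{\bf Proof of Theorem~\ref{th:K}:}
Apply Theorem~\ref{th:uniform} with $\varepsilon=\frac12$. We have $h=q+O(q^2)$, $\Psi=O(e^{-c\xi})$ and $\Phi=O(qe^{-c\xi})$. Also $\err\le e^{-c\xi}$, because $nt\ge1$. By~\eqref{eq:Wunif} and Lemma~\ref{lem:exp},
\begin{equation}\label{eq:Wq}
\frac hkW=1+t+\delta+q\Psi(t/h,\rho)+O\big(q^3+q^2e^{-c\xi}+q\err\big).
\end{equation}
By~\eqref{eq:FK}, $L-\gamma t=O(q^2/n)$. Therefore $L-\gamma t=e^{-\gamma t}V-1+O(q^4/n^2)$, and~\eqref{eq:Vunif} gives
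\begin{equation}\label{eq:Lq}
\frac khL=t+\delta(t-1)+O\big((1+t)q^3+q^2e^{-c\xi}\big).
\end{equation}
This implies~\eqref{eq:L}. Multiplying~\eqref{eq:Wq} by~\eqref{eq:Lq} gives~\eqref{eq:K} with the additional error $O(tq\err)$. Since $tq\err=q^2\sqrt\xi\,e^{-c\xi}$, this error is absorbed by decreasing $c$.\qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor:fixedk}:}
The case $k=1$ is explicit. For fixed $k\ge2$ and $t$, the terms $\Psi$ and $e^{-c\xi}$ are exponentially small in $n$. Thus
$$K=t^2+t+\delta(t^2+t-1)+O(n^{-3}),\qquad L=\frac tn+\frac{(k-1)t}{2n^2}+O(n^{-3}),$$
and $W=\bar n(1+t)+O(n^{-1})$ by~\eqref{eq:Wq}. In particular, $g(L)=g(t/n)+\frac{(k-1)t}{4n^2}+O(n^{-3})$. All the claims follow from~\eqref{eq:W} and~\eqref{eq:CKg}.\qed

\section{Proof of the optimality results}\label{sec:proof2}

\subsection{Fixed probability}\mbox{}

\medskip\noindent{\bf Proof of Theorem~\ref{th:fixedp}:}
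Let $n\to\infty$ along a sequence with $k/n\to\alpha\in[0,1]$, and put $u=-\log(1-\alpha)\in[0,\infty]$. By~\eqref{eq:FK},
\begin{equation}\label{eq:M}
M\le n(V-1)\le e^{t/n_-}M,\qquad M=\int_0^t\E\big[n/N^b_s\big]\,ds.
\end{equation}
If $\alpha=0$, then~\eqref{eq:W} and~\eqref{eq:M} give $\C^{n,k}\to t^2+t$.

Suppose that $\alpha>0$. For both $N$ and $N^b$, the time taken to descend from $n$ to $m$ is a sum of independent exponential variables. If $m/n\to y>0$, its mean tends to $-\log y$ and its variance to $0$. So $N_s/n$ and $N^b_s/n$ converge in probability to $e^{-(s\bmod u)}$, whenever $s$ is not a multiple of $u$. Here $s\bmod\infty=s$. If $\alpha=1$, Fatou's lemma and $W\ge n$ give $\liminf\C^{n,k}\ge e^t-1=D_1$.

If $0<\alpha<1$, let $R=\lceil t/u\rceil$. By bounded convergence and Jensen's inequality,
$$n(V-1)\to(R-1)(e^u-1)+e^{t-(R-1)u}-1\ge R(e^{t/R}-1).$$
Since $\PP(J^{n,k}\ge R-1)\to1$, we also have
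$$\liminf W/n\ge1+(R-1)(1-e^{-u})\ge1+(R-1)(1-e^{-t/R}).$$
Hence $\liminf\C^{n,k}\ge D_R$. If $t<Ru$, then~\eqref{eq:W} shows that $W/n$ converges to $1+(R-1)(1-e^{-u})$. These two limits agree with those of~\cite{CGR}. For a given $R$, letting $u$ decrease to $t/R$ shows that $\limsup_n\min_k\C^{n,k}\le D_R$.

Finally, as $R\to\infty$,
$$D_R=R(1-e^{-t/R})+4R^2\sinh^2\frac t{2R}=t^2+t-\frac{t^2}{2R}+O(R^{-2}).$$
So the infimum of $D_R$ is attained and is less than $t^2+t$. The theorem follows by applying the above to subsequences of minimizers along which $k/n$ converges.\qed

\subsection{Lower bounds for all values of $k$}

Theorem~\ref{th:K} is precise only for small $q$. The next lemma rules out the other values.

\begin{lemme}\label{lem:lower}
Let $1\le k<n$.
\begin{enumerate}
\item[(i)] If $t\ge2h$, then $K\ge(1+\delta/2)\,t\,(t-2h)$.
\item[(ii)] If $1\le u\le\min(t,h)$, then $K\ge(e^u-1)/40$.
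\end{enumerate}
\end{lemme}

\noindent{\bf Proof:}
(i) Whatever the sign of $\gamma-1/m$, the last expression in~\eqref{eq:f} gives
$$\zeta_m\le\frac{\gamma-1/m}{m(1-\gamma)^2}.$$
Since $\sum_m\zeta_m\ge\sum_m\log(1+\zeta_m)=0$, we deduce that $\gamma\ge\sigma^2/h$. Next, $\zeta_m\le\gamma/(m-1)\le2\gamma/m$, so $\log f\le2\gamma h$. By~\eqref{eq:FK}, $L\ge\gamma(t-2h)$.

The first $J^{n,k}+1$ cycles have total length at least $t$. Wald's identity gives $h(1+\E[J^{n,k}])\ge t$, so $W\ge kt/h$. Therefore $K\ge\kappa\,t(t-2h)$.

For each $m$, we have $\sum_{j\in I}(m-j)^2/j^2\ge n^{-2}\sum_{j\in I}(\bar n-j)^2=k\delta$. By~\eqref{eq:kappa}, $1-1/\kappa\ge\delta/2$, and thus $\kappa\ge1+\delta/2$.

(ii) Let $B$ be the number of initial particles above $u$. It is binomial with parameters $n$ and $e^{-u}$. Since $h\le\log\frac n{n-k}$, we have $\E[B]\ge n-k\ge1$. The centered variable $S=B-\E[B]$ has variance $v=ne^{-u}(1-e^{-u})\ge\frac12$, and $\E[S^4]\le3v^2+v\le5v^2$. By H\"older's inequality,
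$$\E[S_+^2]\ge\frac{(\E|S|)^2}4\ge\frac{v^3}{4\,\E[S^4]}\ge\frac v{20}.$$
On $\{S>0\}$ we have $B>n-k$, so the first cycle is not finished at time $u$ and $Y_u=B/n$. Hence
$$e^{2u}\Var(Y_u)\ge\frac{e^u-1}{20n}.$$
The right-hand side is at most $1$, because $e^u\le n$. Since $\log(1+x)\ge x/2$ on $[0,1]$ and $L$ increases with $t$, we get $L\ge(e^u-1)/(40n)$. We conclude with $W\ge n$.\qed

\subsection{The sharp threshold}\mbox{}

\medskip\noindent{\bf Proof of Theorem~\ref{th:threshold}:}
Set $s=qt$ and $\Delta=K-t^2-t$. By Theorem~\ref{th:K}, for $t\ge1$ and $2\le k\le n/2$,
\begin{equation}\label{eq:Delta}
\Delta=s^2\left(\frac{1-k^{-2}}{12}+O(q+1/t)\right)+s\,\Psi(t/h,\rho).
\end{equation}
Call $k\ge2$ \emph{competitive} if $\C^{n,k}\le\C^{n,1}$. By~\eqref{eq:CKg} and $L\ge t/n$, a competitive $k$ has $\Delta\le0$. We pass to subsequences freely.

\emph{Step 1: $s$ is bounded along competitive values.} Suppose that $q\ge q_0>0$, so that $\delta\ge q_0^2/16$. Apply Lemma~\ref{lem:lower}(i) if $h\le\sqrt t$, and Lemma~\ref{lem:lower}(ii) with $u=\sqrt t$ otherwise. For large $t$,
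$$K\ge\min\left(\Big(1+\frac{q_0^2}{32}\Big)t\,(t-2\sqrt t),\ \frac{e^{\sqrt t}-1}{40}\right)>t^2+t.$$
So $q\to0$ along competitive values. Then~\eqref{eq:Delta} gives $0\ge(\frac1{16}+o(1))s^2-s/2$, and $s$ is bounded. We also note that, whenever $q\to0$,
\begin{equation}\label{eq:rho}
\rho^2\sim\frac{nt}{k^2}=\frac{t^3}{ns^2}.
\end{equation}

\emph{Step 2: the case $\lambda<\lambda_*$.} Suppose that competitive values exist along a subsequence. By~\eqref{eq:rho}, $1/s=(\sqrt\lambda+o(1))\rho$. Since $\rho A(\rho)$ is bounded, \eqref{eq:Delta} gives
$$0\ge\frac\Delta{s^2}\ge\frac{1-k^{-2}}{12}-\sqrt\lambda\,\rho A(\rho)+o(1).$$
If $k$ stays bounded, then $\rho\to\infty$ and the lower limit of the right-hand side is at least $\frac1{16}$. If $k\to\infty$, it is at least $\frac1{12}(1-\sqrt{\lambda/\lambda_*})>0$. Both cases are impossible. This proves (i), and also the convergence to $\Gamma(\lambda)=0$.

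\emph{Step 3: upper bound on the gain for $\lambda>0$.} Let $k\ge2$ be any sequence with $s$ bounded. By Proposition~\ref{prop:FK}, $L=t/n+O(1/n)$. Since $t^2/n\to0$ and $s/k=t/n\to0$, \eqref{eq:CKg} and~\eqref{eq:Delta} yield
\begin{equation}\label{eq:gain}
\C^{n,1}-\C^{n,k}=-\Delta+o(1)=-s\,\Psi(t/h,\rho)-\frac{s^2}{12}+o(1).
\end{equation}
If $s\to0$, this tends to $0$. If $s\to s_0>0$, then by~\eqref{eq:rho} and the continuity of $A$ its upper limit is at most
\begin{equation}\label{eq:s0}
s_0\,A\Big(\frac1{s_0\sqrt\lambda}\Big)-\frac{s_0^2}{12}.
\end{equation}
With Step 1, this gives $\limsup(\C^{n,1}-\min_k\C^{n,k})\le\Gamma(\lambda)$.

\emph{Step 4: lower bound on the gain.} We need an integer $k$ for which $t/h$ has a favorable fractional part. Write $h=h_k$ and $x_k=t/h_k$. When $k\to\infty$ and $q\to0$,
\begin{equation}\label{eq:step}
x_k-x_{k+1}=\frac t{(n-k)h_kh_{k+1}}\sim\frac{nt}{k^2}.
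\end{equation}

Suppose first that $0<\lambda<\infty$. Choose $s_0>0$ such that $\rho_0^2=1/(\lambda s_0^2)$ is irrational, and put $k_0=\lfloor s_0n/t\rfloor$. For each fixed $j$, \eqref{eq:step} gives $x_{k_0}-x_{k_0+j}\to j\rho_0^2$. Given $\varepsilon>0$, there is $j_0$ such that the numbers $j\rho_0^2$, $0\le j\le j_0$, are $\varepsilon$-dense modulo $1$. So eventually some $x_{k_0+j}$ with $j\le j_0$ is within $2\varepsilon$ of a minimum point of $\Psi(\cdot,\rho_0)$. For these indices, $s\to s_0$ and $\rho\to\rho_0$. By~\eqref{eq:gain} and the continuity of $\Psi$, letting $\varepsilon\to0$ shows that $\liminf(\C^{n,1}-\min_k\C^{n,k})$ is at least~\eqref{eq:s0}. The admissible values $s_0$ are dense, so it is at least $\Gamma(\lambda)$.

If $\lambda=\infty$, let $k$ range from $k_0=\lfloor3n/t\rfloor$ to $k_0+\lfloor n/t^2\rfloor$. Uniformly in this range, $s\to3$ and $\rho\to0$. The steps~\eqref{eq:step} are equivalent to $t^3/(9n)$, which tends to $0$, and their sum is equivalent to $t/9$, which tends to infinity. For any $y\in(0,1)$, we can thus choose $k$ with $\{x_k\}\to y$. Then~\eqref{eq:gain} tends to $3(y-\frac12)-\frac34$. Letting $y\uparrow1$ gives the lower bound $\frac34=\Gamma(\infty)$.

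This proves the convergence of the gain. If $\lambda>\lambda_*$, the limit is positive, so the minimizers are eventually competitive. Steps 1 and 3 applied to them give (ii). For $\lambda=\infty$, the only maximizer of $s/2-s^2/12$ is $s=3$.\qed

\subsection{Optimization over both parameters}\mbox{}

\medskip\noindent{\bf Proof of Corollary~\ref{cor:joint}:}
Any sequence $n/t^3$ has a subsequence that converges in $[0,\infty]$. Since $\C^{n,1}\ge t^2+t$ and $\Gamma\le\frac34$, Theorem~\ref{th:threshold} gives $\inf_{n,k}\C^{n,k}\ge t^2+t-\frac34+o(1)$. For $n=\lceil t^4\rceil$ we have $\lambda=\infty$ and $\C^{n,1}=t^2+t+o(1)$, which gives the reverse inequality.

Now include the factor $c_0+c_1\log n$. By the first part, for small $p$ the total cost tends to infinity with $n$, so it has a minimizer. Every pair with $n\ge\lambda_*t^3/2$ costs at least $(3+o(1))c_1t^2\log t$, whereas the pair $(\lceil t^2\rceil,1)$ costs $(2+o(1))c_1t^2\log t$. So the minimizers have $n<\lambda_*t^3/2$, and Theorem~\ref{th:threshold}(i) forces $k=1$ for small $p$.

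It remains to minimize $(c_0/c_1+\log n)\,g(t/n)$. Its derivative in the real variable $n$ has the sign of
$$\frac n{c_0/c_1+\log n}-t\,\frac{g'(t/n)}{g(t/n)}.$$
From $g(x)=\int_0^1e^{xu}du$, we see that $g'/g\ge\frac12$ on $(0,\infty)$, with limit $\frac12$ at $0$. Fix $\varepsilon\in(0,1)$ and let $t$ be large. The derivative is then negative for $2\le n\le\frac{1-\varepsilon}2t\log t$ and positive for $n\ge\frac{1+\varepsilon}2t\log t$. Hence $n\sim\frac12t\log t$.\qed

\end{document}
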